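# Tight Bounds on Stable Cost Recovery in Risk-Averse Dynamic Linear Programming Games with Non-Negative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk-averse players in a dynamic linear programming game may have no stable way to share their costs over time (Toriello and Uhan 2017). We determine how much of the cost they can always share. We assume that costs are non-negative, and that each branch of the scenario tree has positive probability under some measure that all players consider. For every such tree and profile of coherent risk measures, a backward recursion gives a number $\Lambda$ with two properties. Every game has a stable allocation that covers a $1/\Lambda$ fraction of the cost at each node. In some game no larger fraction is possible, whichever solution is implemented. For three or more players with common risk measures, the same number is exact for the *weak sequential core*, so disregarding non-credible deviations gains nothing in the worst case. If $n\ge2$ players use one fixed risk measure other than an expectation throughout $T$ periods, then $\Lambda=\lambda_n^{T-1}$, where $\lambda_n>1$ and $\lambda_n=n^{(1/2+o(1))n}$. We also give a nearly risk-neutral newsvendor game with three retailers whose weak sequential core is empty.

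**Keywords:** cooperative game, risk measure, sequential core, lower bound

## 1 Introduction

Firms that run a joint operation for many periods usually remain free to leave it. A rule for dividing the costs must then satisfy every group of firms after every possible history. This requirement can conflict with risk aversion. If chance decides who will have good outside options, then chance also decides who must pay, and the individual bills can be risky even when their sum is certain.

Toriello and Uhan (2017) model such partnerships as *dynamic linear programming games*. They show that the *strong sequential core*, which consists of the allocations that no coalition ever wants to abandon, can be empty under arbitrarily mild risk aversion. They close by asking whether cooperation becomes easier under weaker requirements. Their candidates include a dynamic $\alpha$-core, the use of suboptimal solutions, and the *weak sequential core*, in which a deviation counts only if the deviators would not credibly abandon it in turn.

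We study these three relaxations together, for games with non-negative costs. We fix the scenario tree and the players' preferences, and ask what fraction of the cost can be stably recovered regardless of the underlying linear program.

### 1.1 Previous Related Work

Static linear production games have non-empty cores (Owen 1975). Xu and Veinott (2013) extend this to dynamic stochastic games with risk-neutral players. Risk aversion by itself need not be an obstacle: when agreements are binding, risk allocation games with a coherent risk measure are totally balanced (Csóka et al. 2009). Uhan (2015) and Ryzák and Černý (2024) study other models in which risk-averse players agree before the uncertainty resolves.

The closest work is Toriello and Uhan (2017), whose model and inequality characterization of stability we use. They give sufficient conditions for emptiness and non-emptiness, along with two-player examples, but do not quantify how far from stable a game can be.

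The weak sequential core was developed by Kranich et al. (2005) and Predtetchinski et al. (2006), building on the credible coalitions of Ray (1989). Predtetchinski et al. (2006) give sufficient conditions for its non-emptiness in two-period economies, as well as examples where it is empty. Habis and Herings (2011) prove non-emptiness in a two-period model whose second-period games are convex. Grabisch and Lorenzini (2026) survey cooperative games under uncertainty. We know of no published approximation bounds for either sequential core in the present setting.

Our approximation notions are dynamic versions of the multiplicative approximate core (Faigle and Kern 1993) and the cost of stability (Bachrach et al. 2009). The answer involves unbalanced set families (Billera et al. 2012). Its growth in $n$ rests on the ill-conditioned 0–1 matrices of Alon and Vũ (1997), who extend a construction of Håstad (1994). To turn these matrices into set families we complement some of the sets, a device also used for balanced collections (see Bludov and Zuev 2025).

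### 1.2 Our Contributions

All results assume non-negative costs and the support condition in Assumption 1.

1. For every scenario tree and every profile of coherent risk measures, which may differ across players and nodes, we find the exact worst-case approximation factor $\Lambda$ of the strong sequential core (Theorems 8 and 11). The guarantee is achieved with an optimal solution, while the lower bound applies to all solutions. The same number determines the worst-case outside subsidy (Corollary 12).

2. For three or more players with common risk measures, $\Lambda$ is also the exact factor for the weak sequential core (Theorem 11). Three players are needed for the phenomenon: bounded two-player games in which either player can always continue alone have a non-empty weak sequential core (Proposition 5).

3. We show that $\Lambda=1$ exactly when all players are risk neutral with the same beliefs (Corollary 13). Thus the existence theorem of Xu and Veinott (2013) extends to no other profile. For any fixed common risk measure that is not an expectation, applied in every period, $\Lambda$ is exponential in the horizon and superexponential in the number of players (Theorem 15).

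4. We exhibit a three-player newsvendor game with an empty weak sequential core (Proposition 17).

Section 2 reviews the model, and Section 3 defines the approximate cores. Section 4 proves the matching bounds. Section 5 treats newsvendor games, and Section 6 lists open questions.

## 2 Preliminaries

**Notation.** The set of players is $N=\{1,\dots,n\}$, with $n\ge2$, and coalitions are non-empty subsets of $N$. We write $\mathbf 1_U$ for the indicator vector of $U$, and $z(U):=\sum_{i\in U}z_i$.

### 2.1 Scenario Trees and Risk Measures

Let $\mathcal T$ be a finite tree whose root, node 1, is not a leaf. Node $t$ has parent $a(t)$, children $\mathcal D_t$ and subtree $\mathcal T_t$, and we put $a(1):=0$. The root lies in period 1, and $T$ is the last period.

At each non-leaf node $t$, player $i$ has a closed convex set $\mathcal Q_i^t$ of probability vectors on $\mathcal D_t$. It defines the coherent risk measure $\rho_i^t(Y):=\max_{q\in\mathcal Q_i^t}q\cdot Y$. The risk at node $t$ of a stream $Y\in\mathbb R^{\mathcal T}$ is

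$$\phi_i^t(Y):=Y^t+\rho_i^t\big([\phi_i^\tau(Y)]_{\tau\in\mathcal D_t}\big).\tag{1}$$

Here and below, terms involving $\rho^t$ are zero when $t$ is a leaf. For a coalition $U$, we define $\rho_U^t$ and $\phi_U^t$ in the same way from $\mathcal Q_U^t:=\bigcap_{i\in U}\mathcal Q_i^t$. The risk measures are *common* if $\mathcal Q_i^t$ does not depend on $i$.

### 2.2 Dynamic Linear Programming Games

A *solution* for coalition $U$, starting at node $r$ from a given state $s_U^{a(r)}$, consists of actions $x_i^t\ge0$ and states $s_i^t\ge0$ satisfying

$$\sum_{i\in U}\big(A_i^tx_i^t+B_i^ts_i^{a(t)}-C_i^ts_i^t\big)=\sum_{i\in U}d_i^t\qquad\text{for }t\in\mathcal T_r.\tag{2}$$

Its cost at node $t$ is $k^t:=\sum_{i\in U}(c_i^tx_i^t+h_i^ts_i^t)$. Each single player is required to have a solution from the initial state $s_i^0$. We let $\mathcal S_N$ denote the set of solutions for $N$ from $s^0$.

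**Assumption 1.** Throughout the paper:

(a) All cost vectors $c_i^t$ and $h_i^t$ are non-negative.

(b) For each non-leaf node $t$ and each $\tau\in\mathcal D_t$, some $q\in\mathcal Q_N^t$ has $q^\tau>0$.

A *plan* is a solution together with an allocation $\chi\in\mathbb R^{U\times\mathcal T_r}$. It is *feasible* if $\chi^t(U)\ge k^t$ at every node. Its *risk vectors* are given by $z_i^t:=\phi_i^t(\chi_i)$. Any vectors $z^t$ arise in this way from exactly one allocation, namely $\chi_i^t=z_i^t-\rho_i^t(z_i^{\mathcal D_t})$.

Let $f^r(U,s_U^{a(r)})$ be the infimum of $z^r(U)$ over feasible plans, with value $+\infty$ if there is no solution. The next lemma is the standard inf-convolution formula for risk sharing (e.g. Barrieu and El Karoui 2005), in the form we need.

**Lemma 2.** *If a solution exists, then $f^r(U,s_U^{a(r)})$ is the minimum of $\phi_U^r(k)$ over all solutions. Moreover, some minimizer is* sequentially optimal: *its restriction to each subtree is a minimizer from the state reached there.*

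*Proof.* The function $Y\mapsto\inf\{\sum_{i\in U}\rho_i^t(Y_i):\sum_{i\in U}Y_i=Y\}$ is finite and sublinear, and its linear minorants are exactly the elements of $\mathcal Q_U^t$. It therefore equals $\rho_U^t$. Backward induction then gives $z^r(U)\ge\phi_U^r(k)$ for every feasible plan.

Conversely, we claim that any $z^t$ with $z^t(U)>\phi_U^t(k)$ is the risk vector at $t$ of an allocation covering $k$ on $\mathcal T_t$. This is clear at leaves. At any other node, for small $\eta>0$, choose vectors $z^\tau$ for $\tau\in\mathcal D_t$ with

$$z^\tau(U)=\phi_U^\tau(k)+\eta,\qquad\sum_{i\in U}\rho_i^t(z_i^{\mathcal D_t})\le\phi_U^t(k)-k^t+2\eta.$$

Then $\chi^t(U)\ge k^t$, and induction applies to the children.

The cost streams of solutions form a polyhedron in the non-negative orthant, which is the sum of a polytope and a cone of non-negative vectors. Since $\phi_U^r$ is monotone and continuous, its minimum is attained. Finally, re-optimize the subtrees one at a time, parents before children. By monotonicity, each step preserves optimality at the ancestors. □

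## 3 Approximate Sequential Cores

Consider a plan with states $s$ and risk vectors $z$. A *deviation* from it by a coalition $U$ of its participants at node $r$ is a feasible plan for $U$, starting from $s_U^{a(r)}$, that gives each $i\in U$ a risk below $z_i^r$. Payments at $r$ can be moved freely among the members of $U$. Hence, as in Toriello and Uhan (2017, Theorem 2),

$$U\text{ has no deviation at }r\quad\Longleftrightarrow\quad z^r(U)\le f^r(U,s_U^{a(r)}).\tag{3}$$

We define credibility recursively, following the pattern of Habis and Herings (2011). A deviation by $U$ at $r$ is *credible* if no proper subset of $U$ has a credible deviation from it at $r$, and no subset of $U$ has one at a later node. It is *self-enforcing* if no subset of $U$ has any deviation from it at any node of $\mathcal T_r$.

Self-enforcing deviations are credible. Our negative results for the weak sequential core use only self-enforcing deviations, so they do not depend on the details of the recursion.

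**Definition 3.** Let $\alpha\ge1$, and consider a plan for $N$ from $s^0$ with $\chi^t(N)\ge k^t/\alpha$ for all $t\in\mathcal T$. It is in the *$\alpha$-strong sequential core* if no coalition has a deviation at any node. It is in the *$\alpha$-weak sequential core* if no coalition has a credible deviation at any node.

For $\alpha=1$ these are the strong and weak sequential cores. We treat the solution as part of the plan, so emptiness means that no solution works, optimal or not. By positive homogeneity, the strong version equivalently says that $\alpha\chi$ covers the full cost and never gives a coalition more than $\alpha$ times its stand-alone risk.

Call $U$ *reliable* at node $r$, in a given state, if $f^r(U,\cdot)$ is attained by a feasible plan from which no subset of $U$ has a deviation after $r$. Provided a solution exists, every coalition is reliable at a leaf, and single players are reliable everywhere by Lemma 2. The following lemma adapts the argument of Ray (1989).

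**Lemma 4.** *Suppose a plan has $z^r(U)>f^r(U,s_U^{a(r)})$, and every coalition contained in $U$ is reliable at $r$. Then one of these coalitions has a self-enforcing deviation at $r$.*

*Proof.* Choose a minimal $V\subseteq U$ with $\delta:=z^r(V)-f^r(V,s_V^{a(r)})>0$. Take a plan witnessing the reliability of $V$, and redistribute its payments at $r$ so that each $i\in V$ has risk $z_i^r-\delta/|V|$. This is a deviation. It satisfies (3) at $r$ for $V$ by optimality, and for proper subsets of $V$ by minimality. Later nodes are unaffected by the redistribution. □

With two players, credibility is enough to restore existence.

**Proposition 5.** *Let $n=2$. Suppose $\mathcal S_N$ is bounded, and $f^t(\{i\},s_i^{a(t)})$ is finite for all $i$, $t$ and $(x,s)\in\mathcal S_N$. Then the weak sequential core is non-empty.*

*Proof.* Let $Z$ be the set of triples $(x,s,z)$ with $(x,s)\in\mathcal S_N$ and

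$$z^t(N)\ge k^t+\sum_{i\in N}\rho_i^t(z_i^{\mathcal D_t}),\qquad z_i^t\le f^t(\{i\},s_i^{a(t)})\qquad\text{for }i\in N,\ t\in\mathcal T.$$

These are the feasible plans from which no single player deviates. One of them is obtained by letting each player follow, and pay for, a sequentially optimal solution of their own.

A finite convex function on a polytope is bounded above and upper semicontinuous (Rockafellar 1970, Theorem 10.2). This applies to $(x,s)\mapsto f^t(\{i\},s_i^{a(t)})$. Also, $z^t(N)\ge\phi_N^t(k)\ge0$ on $Z$. Hence $Z$ is compact.

Order the nodes with parents before children, and minimize $(z^t(N))_{t\in\mathcal T}$ lexicographically over $Z$. Suppose $N$ had a credible deviation from the minimizer at $r$. By Lemma 4, that deviation satisfies the individual constraints throughout $\mathcal T_r$. Substitute its actions, states and risk vectors on $\mathcal T_r$, leaving the other entries unchanged. Both coordinates of $z^r$ decrease, so the new triple lies in $Z$ by monotonicity. It is lexicographically smaller, a contradiction. □

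## 4 Unbalanced Families and the Worst-Case Factor

A family $\mathcal F$ of coalitions, possibly empty, is *unbalanced* if $\mathbf 1_N\notin\operatorname{cone}\{\mathbf 1_U:U\in\mathcal F\}$. For $p\in\mathbb R_+^N$, define

$$H(p):=\max\big\{\theta:\ \theta\mathbf 1_N-p\in\operatorname{cone}\{\mathbf 1_U:U\in\mathcal F\}\text{ for some unbalanced }\mathcal F\big\}.\tag{4}$$

Set $\Lambda^t:=1$ at the leaves, and at every other node set

$$\Lambda^t:=\max\Big\{\sum_{\tau\in\mathcal D_t}\Lambda^\tau X^\tau H(q_1^\tau,\dots,q_n^\tau):\ q_i\in\mathcal Q_i^t\text{ for }i\in N,\ X\ge0,\ \rho_N^t(X)=1\Big\}.\tag{5}$$

The worst-case factor will turn out to be $\Lambda:=\Lambda^1$, which depends only on the tree and the risk measures. Informally, $X$ is the grand coalition's continuation cost, and $q_i$ is the measure that player $i$ fears. The function $H$ measures how far stability can force a unit of cost toward the players who weight it most heavily.

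### 4.1 Structural Properties of the Recursion

Let $K_n:=2^{1-n}n^{n/2}$. By Hadamard's inequality, $K_n$ bounds the absolute value of the determinant of any 0–1 matrix of order $n-1$.

**Lemma 6.** *The maximum in (4) is attained, $H$ is upper semicontinuous, and*

$$\max_{i\in N}p_i\le H(p)\le K_n\,p(N),\qquad H(u\mathbf 1_N+vp)=u+vH(p)\quad\text{for }u,v\ge0.$$

*Proof.* Any $n-1$ singletons form an unbalanced family, so $\theta=\max_ip_i$ is admissible in (4).

Now let $\theta>0$ be admissible with family $\mathcal F$. The polytope

$$\Big\{(\gamma,\omega)\ge0:\sum_{U\in\mathcal F}\gamma_U\mathbf 1_U+\omega=\mathbf 1_N\Big\}$$

contains a point with $\omega=p/\theta$. Take a basic solution minimizing $\omega(N)$. It has $\omega\ne0$ because $\mathcal F$ is unbalanced. Its basis thus contains a unit column, and has determinant at most $K_n$ in absolute value. Cramer's rule gives $\omega(N)\ge1/K_n$, and so $\theta\le K_np(N)$.

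The admissible pairs $(p,\theta)$ form a finite union of closed sets. Together with the bounds, this gives attainment and semicontinuity. The last identity follows directly from (4). □

By Assumption 1(b), the feasible set in (5) is compact, so that maximum is attained too. By homogeneity,

$$\sum_{\tau\in\mathcal D_t}\Lambda^\tau X^\tau H(q_1^\tau,\dots,q_n^\tau)\le\Lambda^t\rho_N^t(X)\qquad\text{for all }X\ge0,\ q_i\in\mathcal Q_i^t.\tag{6}$$

Given a child $\tau$, let every $q_i$ be the same maximizer of $q^\tau$ over $\mathcal Q_N^t$, and let $X$ be supported on $\tau$. Then (6) gives $\Lambda^\tau\le\Lambda^t$. Hence $1\le\Lambda^t\le\Lambda$ at every node.

For a static cost game $g$, let $\operatorname{core}(g)$ be the set of $z\in\mathbb R^N$ with $z(N)=g(N)$ and $z(U)\le g(U)$ for all $U$.

**Lemma 7.** *Let $g$ be a finite non-negative cost game with a non-empty core. Then $\min_{z\in\operatorname{core}(g)}p\cdot z\le H(p)\,g(N)$ for every $p\in\mathbb R_+^N$.*

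*Proof.* By duality, the minimum equals

$$\max\Big\{\theta g(N)-\sum_{U\ne N}\gamma_Ug(U):\ \theta\mathbf 1_N-\sum_{U\ne N}\gamma_U\mathbf 1_U=p,\ \gamma\ge0\Big\}.$$

Choose an optimal $(\theta,\gamma)$ for which $\gamma$ has minimal support. Suppose $\sum_U\eta_U\mathbf 1_U=\mathbf 1_N$ for some $\eta\ge0$ on that support. Since the core is non-empty, $\sum_U\eta_Ug(U)\ge g(N)$. So $(\theta-\epsilon,\gamma-\epsilon\eta)$ stays optimal as $\epsilon$ increases until a coordinate of $\gamma$ vanishes, contradicting minimality.

The support is therefore unbalanced, and $\theta\le H(p)$. The result follows because $g\ge0$. □

### 4.2 An Allocation for Every Game

**Theorem 8.** *Every game satisfying Assumption 1 has a non-empty $\Lambda$-strong sequential core. Any sequentially optimal solution for $N$ can be used.*

*Proof.* Fix such a solution, and abbreviate $f^t(U):=f^t(U,s_U^{a(t)})$ and $F^t:=f^t(N)$. By Lemma 2, $F^t=k^t+\rho_N^t(F^{\mathcal D_t})$.

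Each game $f^t$ is balanced. Indeed, suppose $\sum_U\eta_U\mathbf 1_U=\mathbf 1_N$, where $\eta\ge0$ is supported on coalitions of finite value. Take an optimal solution for each such $U$, extended by zero outside $U$. Their $\eta$-weighted sum satisfies (2) for $N$. Since $\phi_N^t$ is sublinear and $\phi_N^t\le\phi_U^t$, we obtain $F^t\le\sum_U\eta_Uf^t(U)$.

By linear programming duality, some vector $z$ satisfies $z(N)=F^t$ and $z(U)\le f^t(U)$ for all $U$. For a sufficiently large constant $L$, the finite games $g^t:=\min\{f^t,L\}$ therefore have $g^t(N)=F^t$ and non-empty compact cores.

Fix a non-leaf node $t$. Apply the minimax theorem to the bilinear function $\sum_{\tau\in\mathcal D_t}\sum_{i\in N}q_i^\tau\zeta_i^\tau$, with $\zeta^\tau\in\Lambda^\tau\operatorname{core}(g^\tau)$ and $q_i\in\mathcal Q_i^t$. By Lemma 7 and (6), we can choose the vectors $\zeta^\tau$ so that

$$\sum_{i\in N}\rho_i^t(\zeta_i^{\mathcal D_t})\le\max_{q_1,\dots,q_n}\sum_{\tau\in\mathcal D_t}\Lambda^\tau F^\tau H(q_1^\tau,\dots,q_n^\tau)\le\Lambda^t\rho_N^t(F^{\mathcal D_t}).$$

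This defines $\zeta^\tau$ at every node except the root, where we take any $\zeta^1\in\Lambda\operatorname{core}(g^1)$.

Let $\chi$ be the allocation with risk vectors $z^t:=\zeta^t/\Lambda$. Then

$$\Lambda\chi^t(N)\ge\Lambda^t\big(F^t-\rho_N^t(F^{\mathcal D_t})\big)=\Lambda^tk^t\ge k^t,\qquad z^t(U)\le\frac{\Lambda^t}{\Lambda}g^t(U)\le f^t(U).$$

By (3), no coalition has a deviation. □

### 4.3 Games That Attain the Factor

In the games below, each player holds obligations that can be deferred jointly until a leaf, where they are paid for. At each node after the root, certain coalitions could cancel their own obligations for free. These coalitions form an unbalanced family, so the grand coalition cannot use their options without a penalty. It must nevertheless keep them from leaving.

**Parameters.** Fix a maximizer in (5) at each non-leaf node. For every $\tau\ne1$, this gives a number $X^\tau$ and a vector $p^\tau:=(q_1^\tau,\dots,q_n^\tau)$. Put $\theta^\tau:=H(p^\tau)$. Choose an unbalanced family $\mathcal F^\tau$ and weights $\gamma^\tau\ge0$ with

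$$p^\tau=\theta^\tau\mathbf 1_N-\sum_{U\in\mathcal F^\tau}\gamma_U^\tau\mathbf 1_U.\tag{7}$$

Define $\pi^1:=\beta^1:=1$, $\pi^\tau:=\pi^{a(\tau)}\theta^\tau$ and $\beta^\tau:=\beta^{a(\tau)}X^\tau$. Let $\bar\beta$ be the stream equal to $\beta$ at the leaves and zero elsewhere. By (1) and (5),

$$\phi_N^t(\bar\beta)=\beta^t\quad\text{for }t\in\mathcal T,\qquad\sum_{\ell\text{ leaf}}\pi^\ell\beta^\ell=\Lambda.\tag{8}$$

**Construction.** We build a game $G(\mathcal W)$ for each of two families of coalitions:

$$\mathcal W_{\rm s}:=\{N\},\qquad\mathcal W_{\rm w}:=\{N\setminus\{j\}:j\in N\}\quad(\text{when }n\ge3).$$

In both cases the vectors $\mathbf 1_W$, $W\in\mathcal W$, are linearly independent, and any two players belong to a common $W$. Each player belongs to $\kappa$ members of $\mathcal W$, where $\kappa=1$ and $\kappa=n-1$ respectively.

Let $E:=\{(i,W):i\in W\in\mathcal W\}$, so that $|E|=\kappa n$. Player $i$'s state has one coordinate for each pair $(i,W)\in E$, which we call an obligation of *type* $W$. We regard a coalition's state as a vector in $\mathbb R_+^E$ that vanishes on the coordinates of non-members. Initial states are zero. Let $\mathbf a_W\in\{0,1\}^E$ indicate the coordinates of type $W$, and let $\mathbf b_U\in\{0,1\}^E$ indicate the coordinates belonging to players in $U$.

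All players have the same non-negative actions: deferrals $y$, cancellations $u$ and penalty actions $w$. In terms of its members' total actions, a coalition $V$ faces the constraints

$$\sum_{W\in\mathcal W}y_W^1\mathbf 1_W+w^1=\kappa\mathbf 1_V,\tag{9a}$$

$$\sum_{W\in\mathcal W}y_W^t\mathbf a_W+\sum_{U\in\mathcal F^t}u_U^t\mathbf b_U+w^t=s^{a(t)}\qquad\text{for }t\ne1,\tag{9b}$$

$$\sum_{W\in\mathcal W}y_W^t\mathbf a_W=s^t\qquad\text{for all }t.\tag{9c}$$

These have the form (2); rows that are redundant for a particular coalition may be dropped. The penalty actions ensure that every coalition has a solution from every state.

The cost at node $t$ is $M^t\|w^t\|_1$, plus $\beta^t\|s^t\|_1/|E|$ if $t$ is a leaf. Here $M^t:=\mu^{T+1-j}$ for $t$ in period $j$, and $\mu\ge\max_t\beta^t\ge1$ is a constant to be chosen.

A coalition $W\in\mathcal W$ can set $y_W^t=\kappa$ at every node, which gives the cost stream $|W|\bar\beta/n$. If $W=N$ or the risk measures are common, Lemma 2 and (8) yield

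$$f^1(W,0)\le|W|/n.\tag{10}$$

For a solution in $\mathcal S_N$, let $P^t$ be the sum of $\|w^r\|_1$ over the nodes $r$ on the path from the root to $t$, inclusive.

**Lemma 9.** *There is a constant $C$, independent of $\mu$, such that every solution in $\mathcal S_N$ satisfies*

$$\|s^t-\mathbf 1_E\|_1\le CP^t,\qquad f^\tau(U,s_U^t)\le C|E|M^\tau P^t$$

*for all $t\in\mathcal T$ and, in the second inequality, all $\tau\in\mathcal D_t$ and $U\in\mathcal F^\tau$.*

*Proof.* We first show by induction that $P^t=0$ implies $s^t=\mathbf 1_E$. At the root, (9a) and linear independence force $y_W^1=1$ for all $W$. At a later node, (9b) becomes

$$y_W^t+\sum_{U\in\mathcal F^t:\,i\in U}u_U^t=1\qquad\text{for }(i,W)\in E.$$

Any two players share some $W$, so $\sum_Uu_U^t\mathbf 1_U$ is a multiple of $\mathbf 1_N$. Since $\mathcal F^t$ is unbalanced, $u^t=0$, and hence $s^t=\mathbf 1_E$.

The set $\mathcal S_N$ is a polytope that does not depend on $\mu$. By the previous paragraph, the first inequality holds at all of its finitely many vertices for some $C$. The left side is convex and the right side is linear on $\mathcal S_N$, so the inequality holds everywhere on $\mathcal S_N$.

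For the second inequality, let $U$ set $u_U^\tau$ equal to the smallest obligation of its members, and clear the remainder with $w^\tau$. It has no later costs. Any two coordinates of $s^t$ differ by at most $\|s^t-\mathbf 1_E\|_1$, so $\|w^\tau\|_1\le C|E|P^t$. □

**Lemma 10.** *Let $n\ge3$, and suppose the risk measures are common. In $G(\mathcal W_{\rm w})$, every coalition $V\ne N$ is reliable at every node $r$ and in every state.*

*Proof.* We may assume that $r$ is not a leaf. By (9c), $V$ can use $y_W$ only if $W\subseteq V$. If $V\notin\mathcal W_{\rm w}$, it therefore has no states or costs after $r$. An optimal plan with no later payments then witnesses reliability.

Now let $V=W\in\mathcal W_{\rm w}$. An optimal solution has $s^r=y\,\mathbf a_W$ for some $y\ge0$. Consider a coalition $V'\subseteq W$ at a later node $t$, with each member holding $y$ units of type $W$ and nothing else. Obligations cannot increase, and every $\mathbf b_U$ involves at least two types because $\kappa\ge2$. So $V'$ can never cancel.

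On the path to a leaf $\ell$, each unit is thus either cleared at a price of at least $\mu\ge\beta^\ell$, or held to the end at price $\beta^\ell/|E|$. By translation invariance, the risk of a stream is a monotone function of its path totals. Hence (8) shows that the value of $V'$ at $t$ is at least $y|V'|\beta^t/|E|$. For $V'=W$, deferring everything attains this bound.

We may therefore assume that the optimal solution defers everything after $r$. Split $k^r$ arbitrarily, and charge each member $y\beta^\ell/|E|$ at leaf $\ell$. The total risk at $r$ equals $\phi_W^r(k)$, so this plan is optimal. At a later node $t$, each member's risk is $y\beta^t/|E|$. By (3), no subset has a deviation there. □

We can now prove the main result.

**Theorem 11.** *Fix any tree and risk measures satisfying Assumption 1(b). For sufficiently large $\mu$, the following hold for all $1\le\alpha<\Lambda$.*

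*(a) The $\alpha$-strong sequential core of $G(\mathcal W_{\rm s})$ is empty.*

*(b) If $n\ge3$ and the risk measures are common, the $\alpha$-weak sequential core of $G(\mathcal W_{\rm w})$ is empty. This remains true if only self-enforcing deviations by coalitions other than $N$ are counted.*

*Proof.* Consider a plan for $N$ that admits no deviation in case (a), or no self-enforcing deviation by a coalition other than $N$ in case (b). Inequality (3) then holds for every $W\in\mathcal W$ at the root, and for every $U\in\mathcal F^\tau$ at each $\tau\ne1$. In case (b) this follows from Lemmas 4 and 10, since an unbalanced family cannot contain $N$. In particular, (10) gives

$$z^1(N)=\frac1\kappa\sum_{W\in\mathcal W}z^1(W)\le\frac1{\kappa n}\sum_{W\in\mathcal W}|W|=1.$$

Bound each $\rho_i^t$ from below using the chosen measure $q_i$, and apply (7):

$$z^t(N)\ge\chi^t(N)+\sum_{\tau\in\mathcal D_t}p^\tau\cdot z^\tau=\chi^t(N)+\sum_{\tau\in\mathcal D_t}\Big(\theta^\tau z^\tau(N)-\sum_{U\in\mathcal F^\tau}\gamma_U^\tau z^\tau(U)\Big).$$

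Multiply by $\pi^t$ and sum over all nodes. The terms $\pi^\tau z^\tau(N)$ with $\tau\ne1$ cancel, leaving

$$\sum_t\pi^t\chi^t(N)\le1+\sum_{\tau\ne1}\pi^{a(\tau)}\sum_{U\in\mathcal F^\tau}\gamma_U^\tau z^\tau(U).\tag{11}$$

It remains to show that using penalty actions does not help the grand coalition. Let $R:=\sum_t\pi^tM^t\|w^t\|_1$, and let $\pi_{\min}$ be the smallest positive $\pi^t$. If $\pi^t>0$, then every node $r$ on the path to $t$ has $\pi^r\ge\pi_{\min}$ and $M^r\ge M^t$. Therefore

$$M^tP^t\le R/\pi_{\min}\qquad\text{whenever }\pi^t>0.$$

Since $M^\tau=M^{a(\tau)}/\mu$, Lemma 9 and (11) give

$$\sum_t\pi^t\chi^t(N)\le1+\frac{C_1R}{\mu},\qquad\text{where }C_1:=\frac{C|E|}{\pi_{\min}}\sum_{\tau\ne1}\pi^{a(\tau)}\sum_{U\in\mathcal F^\tau}\gamma_U^\tau.$$

Since $M^\ell\ge\mu$ at every leaf, Lemma 9 and (8) give

$$\sum_t\pi^tk^t\ge R+\sum_{\ell\text{ leaf}}\pi^\ell\beta^\ell(1-CP^\ell)\ge R+\Lambda-\frac{C_2R}{\mu},\qquad\text{where }C_2:=\frac{C\Lambda}{\pi_{\min}}.$$

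Neither $C_1$ nor $C_2$ depends on $\mu$ or on the plan. For $\mu\ge\Lambda C_1+C_2$, we conclude that

$$\sum_t\pi^tk^t\ \ge\ \Lambda\Big(1+\frac{C_1R}{\mu}\Big)\ \ge\ \Lambda\max\Big\{1,\ \sum_t\pi^t\chi^t(N)\Big\}.\tag{12}$$

If $\chi^t(N)\ge k^t/\alpha$ at every node, then (12) yields $\sum_t\pi^tk^t\ge(\Lambda/\alpha)\sum_t\pi^tk^t>0$. Hence $\alpha\ge\Lambda$. □

The $\Lambda$-strong sequential core is contained in the $\Lambda$-weak one, so Theorem 8 shows that both parts are tight. For $n=2$, the game $G(\mathcal W_{\rm s})$ meets the hypotheses of Proposition 5, and its weak sequential core is non-empty.

One might hope to do better by letting an outside party make up the shortfall at well-chosen nodes, instead of proportionally. A *subsidy* for a plan is a stream $\sigma\ge0$ with $\chi^t(N)+\sigma^t\ge k^t$ for all $t$.

**Corollary 12.** *Every game satisfying Assumption 1 has a plan with no deviations and a subsidy with $\phi_N^1(\sigma)=(1-1/\Lambda)f^1(N,s^0)$. In either case of Theorem 11, we have $f^1(N,0)\le1$, and every subsidy for a plan that is stable in the corresponding sense satisfies $\phi_N^1(\sigma)\ge1-1/\Lambda$.*

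*Proof.* For the first statement, take $\sigma=(1-1/\Lambda)k$ in Theorem 8.

For the second, setting every $y_W^t=1$ shows that $f^1(N,0)\le1$. By (12),

$$\sum_t\pi^t\sigma^t\ge(1-1/\Lambda)\sum_t\pi^tk^t\ge\Lambda-1.$$

Backward induction using (6) and $\Lambda^r\ge1$ gives $\sum_{t\in\mathcal T_r}\pi^t\sigma^t\le\pi^r\Lambda^r\phi_N^r(\sigma)$ for every node $r$. Taking $r=1$ completes the proof. □

### 4.4 Dependence on the Horizon and the Number of Players

**Corollary 13.** *We have $\Lambda=1$ if and only if, at every non-leaf node $t$, the sets $\mathcal Q_1^t,\dots,\mathcal Q_n^t$ consist of the same single point.*

*Proof.* Sufficiency follows from (5) and $H(u\mathbf 1_N)=u$. If the condition fails at $t$, there are a player $i$ and distinct measures $q\in\mathcal Q_i^t$ and $\bar q\in\mathcal Q_N^t$. In (5), give $q$ to player $i$ and $\bar q$ to the others, and let $X\equiv1$. Lemma 6 gives $\Lambda\ge\Lambda^t\ge\sum_\tau\max\{q^\tau,\bar q^\tau\}>1$. □

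Let $I(m)\ge1$ be the largest absolute value of an entry in the inverse of an invertible 0–1 matrix of order $m$.

**Lemma 14** (Alon and Vũ 1997)**.** *As $m\to\infty$, $I(m)=m^{(1/2+o(1))m}$.*

**Theorem 15.** *Suppose all leaves lie in period $T$, and all players use the same set $\mathcal Q$, satisfying Assumption 1(b), at every non-leaf node. Let $\Delta$ be the diameter of $\mathcal Q$ in total variation distance. Then $\Lambda=\lambda_n^{T-1}$, where $\lambda_n$ depends only on $n$ and $\mathcal Q$, and*

$$1+\Delta\,I(n-1)\ \le\ \lambda_n\ \le\ 2^{1-n}n^{n/2+1}.$$

*In particular, for every fixed $\mathcal Q$ that is not a single point, $\lambda_n>1$ and $\lambda_n=n^{(1/2+o(1))n}$.*

*Proof.* Let $\lambda_n$ be the value of (5) when every $\Lambda^\tau$ equals 1. Induction gives $\Lambda=\lambda_n^{T-1}$. By Lemma 6, the objective defining $\lambda_n$ is at most $K_n\sum_iq_i\cdot X\le nK_n$, which is the upper bound.

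For the lower bound, we first show that $H(\mathbf 1_{\{i\}})\ge I(n-1)$ for some $i$. View the rows of a matrix attaining $I(n-1)$ as the indicator vectors of sets $U_1,\dots,U_{n-1}\subseteq N\setminus\{n\}$. A suitable row $\nu$ of its inverse satisfies

$$\mathbf 1_{\{i\}}=\sum_j\nu_j\mathbf 1_{U_j},\qquad\max_j|\nu_j|=I(n-1).$$

Let $\theta$ be the sum of the positive entries of $\nu$. Then

$$\theta\mathbf 1_N-\mathbf 1_{\{i\}}=\sum_{j:\,\nu_j>0}\nu_j\mathbf 1_{N\setminus U_j}+\sum_{j:\,\nu_j<0}|\nu_j|\mathbf 1_{U_j}.$$

The vectors $\mathbf 1_N,\mathbf 1_{U_1},\dots,\mathbf 1_{U_{n-1}}$ form a basis of $\mathbb R^N$, and they still do after some of the $U_j$ are complemented. So the family on the right is unbalanced, and $H(\mathbf 1_{\{i\}})\ge\theta$.

Every positive $\nu_j$ is at most $\theta$. If $\nu_j<0$, evaluating $\sum_l\nu_l\mathbf 1_{U_l}\ge0$ at an element of $U_j$ gives $\theta+\nu_j\ge0$. Thus $\theta\ge I(n-1)$.

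Now choose $q,\bar q\in\mathcal Q$ with $\sum_\tau(q^\tau-\bar q^\tau)^+=\Delta$. Give $q$ to player $i$ and $\bar q$ to the others, and let $X\equiv1$. By Lemma 6, the term for outcome $\tau$ is at least $\bar q^\tau+(q^\tau-\bar q^\tau)^+H(\mathbf 1_{\{i\}})$. Summing over $\tau$ proves the lower bound, and Lemma 14 gives the asymptotic statement. □

**Example 16** (Two outcomes per period)**.** Let $\mathcal Q=\operatorname{conv}\{(q,1-q),(1-q,q)\}$ with $q\ge1/2$, as in Example 15 of Toriello and Uhan (2017).

For two players, $H(p)=\max_ip_i$. For three players, the maximal unbalanced families are $\{\{1\},\{2\},\{1,2\}\}$ and $\{\{1\},\{1,2\},\{1,3\}\}$ up to relabeling, which gives $H(p)=p(N)-2\min_ip_i$.

The objective in (5) is linear in $X$, so it suffices to check $X=(1,1)$, $(1/q,0)$ and $(0,1/q)$. The first is optimal in both cases, and

$$\lambda_2=2q,\qquad\lambda_3=4q-1.$$

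Because $X\equiv1$, the grand coalition in the resulting games can operate at a *certain* total cost of 1. Even so, with three players, $q=0.55$ and $T=27$, we have $\Lambda=1.2^{26}>100$. No plan immune to credible deviations can recover even one percent of the cost at every node.

## 5 Application to Newsvendor Games

The games of Section 4.3 are designed to be extremal. We next show that the weak sequential core can also be empty in the newsvendor model of Toriello and Uhan (2017, Section 5).

Three retailers order in the first period at a combined unit ordering and holding cost of 1. They divide the stock into holdings $s_1,s_2,s_3\ge0$ however they like. In the second period, shortages cost $3/2$ per unit and leftovers have no value. The value of coalition $U$ in scenario $t$ is therefore

$$f^t(U)=\tfrac32\big(d^t(U)-s(U)\big)^+.$$

There are three scenarios.

| Scenario | $d_1$ | $d_2$ | $d_3$ | Nominal probability |
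|---|---|---|---|---|
| $A$ | 1 | 0 | 1 | $1/4$ |
| $B$ | 0 | 1 | 1 | $1/4$ |
| $C$ | 1 | 0 | 0 | $1/2$ |

The retailers share the risk measure $\rho(Y)=\mathbb E[Y]+\epsilon|Y^A-Y^B|$, where $0<\epsilon\le1/4$. It is coherent and comonotonic, since it equals

$$\tfrac12Y^C+(\tfrac14-\epsilon)(Y^A+Y^B)+2\epsilon\max\{Y^A,Y^B\}.$$

**Proposition 17.** *For every $0<\epsilon\le1/4$, the weak sequential core of this game is empty.*

*Proof.* Suppose a plan belongs to it, and let $S:=s(N)$ be its total order. By Lemma 4 and feasibility, $z^t\in\operatorname{core}(f^t)$ in each scenario $t$.

Retailers 1 and 2 have a total demand of exactly 1. Their optimal plan orders one unit and makes no later payments, so $\{1,2\}$ is reliable at the root and has value 1. Retailer 3 can order nothing and bear a risk of $3/4$. Lemma 4 therefore gives $z^1(N)\le7/4$.

On the other hand,

$$z^1(N)\ge S+\tfrac34(2-S)^++\tfrac34(1-S)^++\epsilon\sum_{i\in N}|z_i^A-z_i^B|.$$

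The first three terms sum to at least $7/4$, with equality only at $S=1$. Hence $S=1$ and $z^A=z^B$. The second-period core constraints now give

$$\tfrac32(1-s_1)=f^A(N)-f^A(\{2,3\})\le z_1^A=z_1^B\le f^B(\{1\})=0,$$

so $s_1\ge1$. Exchanging the roles of $A$ and $B$ gives $s_2\ge1$. This contradicts $S=1$. □

Retailers 1 and 2 can insure each other perfectly when they are alone. Retailer 3 creates a shortage that raises the price of whatever stock either of them holds, and no division of the order preserves their insurance.

## 6 Conclusions

Under Assumption 1, recursion (5) gives the exact fraction of cost that can be guaranteed in the strong sequential core. Suboptimal solutions do not improve this fraction, and freely timed subsidies do not reduce the worst-case shortfall. For three or more players with common risk measures, restricting attention to credible deviations does not help either. Better guarantees of this kind must therefore use the structure of the underlying linear program.

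Several questions remain. Our extremal games use obligations that cannot be transferred between players, and we do not know whether standard multi-period inventory games also suffer a loss exponential in the horizon. We have not determined the exact factor for the weak sequential core when risk measures differ across players, although Theorem 8 still bounds it from above. Finally, the complexity of evaluating $H$, and hence $\Lambda$, is open.
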